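# Polynomial-Time Discovery of Nondegenerate Compact Semisimple Symmetries from Noisy Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lie algebra convolutional networks (L-conv) treat symmetry generators as trainable matrices, with no guarantee that the right ones can be found. We give an algorithm that provably finds them. The data are unlabeled pairs $(x,\,gx+\text{Gaussian noise})$, where $x$ is Gaussian and $g$ is drawn independently from an unknown compact connected group $G\subset SO(d)$. The transformations may be large and are never observed.

We assume that no $SU(2)$ factor has a spin-½ summand, and that no simple factor acts only through sphere-transitive representations of multiplicity at most three. A spectral algorithm then recovers the semisimple part of the Lie algebra. Its cost is polynomial in $d$, the noise level, the inverse accuracy and the inverse spectral gap of the law of $g$, with an exponent independent of $G$. The proof rests on a stability theorem: a matrix that nearly conserves all invariants of degree at most 24 nearly normalizes each such factor, with polynomial loss. Both excluded classes contain unidentifiable examples. Learning the commutative part is hard under the Learning With Errors assumption.

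## 1 Introduction

An equivariant network needs to know how a group acts on its inputs. Dehmamy et al. (2021) observed that a basis of the Lie algebra is enough to build one, and proposed to learn this basis from data. They tested the resulting architecture, L-conv, on pairs made of a random image and a rotated copy. They also suggested that generators could be found by minimizing the violation of a conservation law.

However, it is unclear when this kind of discovery is feasible. In their experiments, the correlation with the true generator fell from 0.70 to 0.12 when the images and angles were enlarged. That was for a single generator. A non-commutative group may have thousands, and a pair related by a large transformation does not display a tangent direction.

We show that, for a broad class of compact groups, large transformations and non-commutativity do not prevent efficient discovery. Our contributions are the following.

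- We recover $[\mathfrak g,\mathfrak g]$ in polynomial time from noisy Gaussian pairs, provided every simple factor of the compact connected group is nondegenerate and the law of $g$ has an inverse-polynomial spectral gap (Theorem 1). Neither the abstract group nor its dimension is given.
- We prove that a convex conservation loss controls the distance to the normalizer of each nondegenerate factor. The bound is polynomial in $d$, uniformly over groups and representations (Theorem 2).
- We show that nondegeneracy cannot simply be dropped, and that the center is hard to learn under a standard cryptographic assumption (Section 4).

Learning generators from pairs goes back to Rao and Ruderman (1999). Cohen and Welling (2014) treat compact commutative groups. Extracting generators as the null space of a quadratic form is the idea of Lie PCA (Cahill et al., 2023) and LieGG (Moskalev et al., 2022), and our second step follows it. Ennes and Tinarrage (2023) build on Lie PCA for a prescribed abstract group. Soleymani et al. (2026) obtain polynomial-time discovery for finite groups and leave compact Lie groups open.

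On the algebraic side, Solomon (2005), Schwarz (2008) and Garibaldi and Guralnick (2015) study when invariant polynomials determine a group exactly. Zeier and Zimborás (2015) show that all invariant 4-tensors determine its semisimple part, but our pairs give direct access only to symmetric tensors. To our knowledge, none of these works gives the uniform quantitative bound that noisy data require.

## 2 Background

**Notations.** Let $V=\mathbb R^d$ with $d\ge3$. Matrices and tensors carry the Frobenius norm, and polynomials are identified with sums of symmetric tensors. We write $a\lesssim b$ if $a\le d^Cb$ for an absolute constant $C$. In bounded degree, the norm of a polynomial is equivalent in this sense to its supremum on any ball whose radius $r$ and center $x$ satisfy $r,\,1/r,\,|x|\lesssim1$.

Modules are real and orthogonal unless complexified. An irreducible module has real, complex or quaternionic *type* according to its commutant. For $\mathfrak s\subset\mathfrak{so}(V)$, let $\mathfrak z(\mathfrak s)$ be its centralizer in $\mathfrak{so}(V)$. We put $\mathfrak g'=[\mathfrak g,\mathfrak g]$ and $\{A,B\}=AB+BA$.

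**Unlabeled pairs.** Let $G\subset SO(V)$ be compact and connected. Let $\mu$ be a probability measure whose support generates a dense subgroup of $G$. We observe independent copies of $(x,y)$, where
$$y=gx+\sigma z,\qquad x,z\sim N(0,I),\qquad g\sim\mu,$$
and $x,z,g$ are independent.

Let $M_k=\mathbb E\,g^{\otimes k}$, acting on $\mathrm{Sym}^kV$. We say that $\mu$ has *gap* $\delta\in(0,1]$ if every nonzero singular value of $I-M_k$ is at least $\delta$ for $k\le24$. Haar measure has gap 1. The learner knows only $\sigma$ and $\delta$.

**Nondegenerate actions.** A nontrivial irreducible module of a compact simple algebra is *thin* if it is one of the following, up to automorphism:

- $\mathbb R^m$ for $\mathfrak{so}(m)$, $m\ge5$;
- $\mathbb C^m$ for $\mathfrak{su}(m)$, $m\ge3$;
- $\mathbb H^m$ for $\mathfrak{sp}(m)$, $m\ge1$;
- $\mathbb R^7$ for $\mathfrak g_2$;
- the spinors $\mathbb R^8$ for $\mathfrak{so}(7)$ and $\mathbb R^{16}$ for $\mathfrak{so}(9)$.

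These are the modules with a transitive action on the unit sphere, except $\mathbb R^3$. The case $\mathbb H^1$ is *spin ½*. All other nontrivial irreducible modules are *thick*.

A *block* is a thick module, or four copies of a thin module other than spin ½. A simple algebra acts *nondegenerately* on $V$ if $V$ contains a block and has no spin-½ summand.

**Casimir operators.** Let $\mathfrak s\subset\mathfrak{so}(V)$ be simple of dimension $n$. Let $L_a$ be an orthonormal basis for minus the Killing form. The operator $\mathrm{Cas}=-\sum_aL_a^2$ acts on the module of highest weight $\lambda$ by $c_\lambda=\langle\lambda,\lambda+2\rho\rangle$, where $2\rho$ is the sum of the positive roots. We use three standard facts.

**(F1)** Every complex module has a lattice stable under a Chevalley basis. In that basis, the inverse Killing form has a common denominator $\lesssim1$. Hence so do the inner products of weights. The weights of $V$ have length $\lesssim1$, and the Killing and Frobenius norms on $\mathfrak s$ are equivalent.

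**(F2)** $\mathrm{Sym}^2\mathfrak s$ is a sum of at most five distinct irreducibles of real type, none with Casimir value 2. The nontrivial ones are thick, except $\mathbb R^5$ for $\mathfrak{so}(5)$. This is read off from its known decomposition (Landsberg and Manivel, 2006).

**(F3)** If $\lambda\ne0$ is dominant and $\theta$ is a highest root, then $|\lambda|^2>\frac12\langle\lambda,\theta\rangle$ unless $\lambda=\theta/2$. Indeed, $m=2\langle\lambda,\theta\rangle/|\theta|^2$ is an integer and $|\lambda|^2\ge m^2|\theta|^2/4\ge m|\theta|^2/4$. This also holds for semisimple algebras.

Finally, put $S_{ab}=\frac12\{L_a,L_b\}$ and $\Phi(X)=-\sum_aL_aXL_a$. The commutation relations give
$$\sum_{a,b}S_{ab}XS_{ab}=\Phi^2(X)-\tfrac14\Phi(X).\tag{1}$$

## 3 Discovering the Lie algebra

**Conservation loss.** A matrix $A\in\mathfrak{so}(V)$ acts on polynomials by $(A\cdot p)(x)=\langle\nabla p(x),Ax\rangle$. Let $A^{(k)}$ be its action on $V^{\otimes k}$, and let $\Pi_k$ project onto the $G$-invariant symmetric tensors. Define
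$$\mathcal L(A)=\sum_{k\le24}\|A^{(k)}\Pi_k\|^2=\sum_p\|A\cdot p\|^2,$$
where $p$ runs over an orthonormal basis of the invariants of degree at most 24. This quadratic form vanishes on $\mathfrak g$.

**Algorithm.** Fix an accuracy $\varepsilon\in(0,1)$ and put $\eta=(\varepsilon/d)^{C_1}$. Here and below, $C_0\ll C_1$ are large absolute constants.

1. *Learn the invariants.* Estimate each $M_k$ by the sample mean in (2) below. Let $\hat\Pi_k$ project onto the right singular vectors of $I-\hat M_k$ with singular value at most $\delta/2$.
2. *Minimize the loss.* Form $\hat{\mathcal L}$ from the $\hat\Pi_k$. Let $\hat P$ project onto its eigenvectors with eigenvalue at most $\eta$.
3. *Discard directions that commute with $\mathfrak g'$.* For an operator $P$ on $\mathfrak{so}(V)$ and an orthonormal basis $E_i$, put
$$\tau_P(A)=\sum_j\Big\|(I-\Pi_2)\sum_i\big\{[PA,PE_i],[PE_j,PE_i]\big\}\Big\|^2.$$
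Evaluate this form with $\hat P$ and $\hat\Pi_2$. Output the span of its eigenvectors with eigenvalue at least $d^{-C_0}$.

**Theorem 1 (Discovery in polynomial time).** *Suppose that every simple ideal of $\mathfrak g$ acts nondegenerately and that $\mu$ has gap $\delta$. The algorithm uses $\mathrm{poly}(d,1+\sigma,1/\delta,1/\varepsilon)$ pairs and operations, for one polynomial independent of $G$ and $\mu$. With probability at least $0.9$, the orthogonal projection onto its output is within $\varepsilon$ of the projection onto $\mathfrak g'$.*

The main ingredient is the following bound, proved in Section 3.1.

**Theorem 2 (Stability).** *Let $G\subset SO(V)$ be compact and connected, and let $\mathfrak s$ be a simple ideal of $\mathfrak g$ that acts nondegenerately. For every $A\in\mathfrak{so}(V)$,*
$$\operatorname{dist}\big(A,\ \mathfrak s\oplus\mathfrak z(\mathfrak s)\big)^2\lesssim\mathcal L(A).$$

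*Proof of Theorem 1:* We follow the three steps.

*Step 1.* Let $h_k(x)\in\mathrm{Sym}^kV$ be the Hermite tensor, normalized to have identity second moment. It satisfies $h_k(gx)=g^{\otimes k}h_k(x)$, so Mehler's formula gives
$$M_k=(1+\sigma^2)^{k/2}\,\mathbb E\Big[h_k\big(y/\sqrt{1+\sigma^2}\big)\,h_k(x)^T\Big].\tag{2}$$
Both arguments are standard Gaussian, so the entries inside the expectation have bounded variance.

An average of orthogonal maps fixes a vector only if almost all of them fix it. Thus $\ker(I-M_k)$ is the range of $\Pi_k$. Chebyshev's inequality and Wedin's (1972) perturbation bound give $\|\hat\Pi_k-\Pi_k\|\le\eta$ for all $k\le24$, with the stated probability and sample size.

*Step 2.* A unit matrix $A\in\mathfrak g$ has $\hat{\mathcal L}(A)\lesssim\eta^2$, and hence $\|A-\hat PA\|\lesssim\sqrt\eta$. Conversely, a unit matrix $A$ in the range of $\hat P$ has $\mathcal L(A)\lesssim\eta$.

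Fix an orthogonal decomposition of $V$ into $G$-irreducible subspaces. The squared norm on each is an invariant, so such an $A$ is within $\lesssim\sqrt\eta$ of a block-diagonal matrix. By Theorem 2 it is equally close to $\mathfrak s\oplus\mathfrak z(\mathfrak s)$ for each simple ideal $\mathfrak s$. The projections onto all these subspaces commute. Their intersection is $\mathfrak g'\oplus\mathfrak c$, where $\mathfrak c$ consists of the skew block-diagonal matrices commuting with $\mathfrak g'$. Writing $P'$ and $P_{\mathfrak c}$ for the two projections, we obtain
$$\|\hat P-P_0\|\lesssim\sqrt\eta,\qquad P_0=P'+P_{\mathfrak c}\hat PP_{\mathfrak c}.$$

*Step 3.* On a $G$-irreducible subspace, the commutant of $\mathfrak g'$ is $\mathbb R$, $\mathbb C$, $\mathbb H$ or $M_2(\mathbb R)$. In each case, the anticommutator of two skew elements is scalar. Hence $I-\Pi_2$ kills $\{\mathfrak c,\mathfrak c\}$. Choosing the $E_i$ adapted to $\mathfrak g'$ and $\mathfrak c$ shows that $\tau_{P_0}=\tau_{P'}$.

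The form $\tau_{P'}$ is $G$-invariant and vanishes on the orthogonal complement of $\mathfrak g'$. It is therefore a scalar $\tau_{\mathfrak s}$ on each simple ideal. For $A,B\in\mathfrak s$,
$$\sum_a\{[A,L_a],[B,L_a]\}=(1-\tfrac12\mathrm{Cas})\{A,B\}.$$
By (F1), (F2) and (1),
$$\tau_{\mathfrak s}\gtrsim\sum_{a,b}\|(I-\Pi_2)S_{ab}\|^2=\sum_W\dim W\,\Big(c_W^2-\frac{c_W}4-\frac{c_W^2}n\Big),$$
where $W$ runs over the irreducible $\mathfrak s$-summands and $c_W$ is the Casimir value.

A nontrivial $W$ contributes zero only if the $L_a$ anticommute on it and have scalar squares. This forces rank one and spin ½. The sum is thus positive, and it is $\gtrsim1$ by (F1).

The computed form is within $\lesssim\sqrt\eta$ of $\tau_{P'}$. A second use of the perturbation bound finishes the proof. ∎

**Examples.** Every nontrivial representation of $SO(3)$ is nondegenerate. Theorem 1 therefore recovers the three rotation generators of band-limited spherical images, even after an unknown orthogonal scrambling. It also covers irreducible data, such as $SO(p)\times SO(q)$ acting on matrices with $p,q\ge5$. If the features have four identical channels, spin ½ is the only remaining restriction.

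For planar rotations in which every frequency from 1 to the largest occurs, the first two steps already suffice. Quadratic invariants make $A$ nearly block diagonal, with one speed for each plane. In complex coordinates, the invariants $\operatorname{Re}z\bar z'$ for equal frequencies and $\operatorname{Re}z_1z_k\bar z_{k+1}$ tie these speeds together. This gives $\operatorname{dist}(A,\mathfrak g)^2\lesssim\mathcal L(A)$.

### 3.1 Stability of the conservation loss

Fix a simple algebra $\mathfrak s$ of dimension $n$. For any $\mathfrak s$-module $U$, let $K(U)$ be the connected group generated by $\mathfrak s$ and its centralizer in $\mathfrak{so}(U)$. Since $G\subset K(V)$, every invariant of $K(V)$ is an invariant of $G$.

The exact form of Theorem 2 is proved in SI A.

**Proposition 1 (Exact conservation).** *Let $\mathfrak s$ act nondegenerately on $V$. If $A\in\mathfrak{so}(V)$ annihilates all $K(V)$-invariants of degree at most 12, then $A\in\mathfrak s\oplus\mathfrak z(\mathfrak s)$.*

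This alone allows the loss to have exponentially small eigenvalues. We exclude them in two ways. Call an irreducible module *small* if its dimension is below $64n^6$, and *large* otherwise. For small modules, the rescaled eigenvalues are algebraic integers of bounded degree. A large module can be replaced by a small one through a quadratic map.

**Lemma 1 (Small modules).** *Let $\mathfrak s$ act nondegenerately on $U$, with $\dim U\le d$. Suppose that $U$ has at most ten isotypic components and that all its irreducible summands are small. If $A\in\mathfrak{so}(U)$ satisfies $\|A\cdot p\|\le\epsilon\|p\|$ for all $K(U)$-invariants of degree at most 12, then $\operatorname{dist}(A,\mathfrak s\oplus\mathfrak z(\mathfrak s))\lesssim\epsilon$.*

*Proof:* We first show that, for $k\le12$, the number of irreducible $K(U)$-summands of $U_{\mathbb C}^{\otimes k}$ is at most an absolute constant $\ell$.

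The centralizer is a product of at most ten classical groups, acting by their defining modules and duals. Tensor products of boundedly many such modules have bounded length. It remains to consider $\mathfrak s$. If its rank $r$ is bounded, small modules have bounded dimension. Otherwise $\mathfrak s$ is classical, and we use three facts about dimensions:

- They increase with each Dynkin label.
- The Weyl orbit of the fundamental weight $\omega_j$ has at least $\binom rj$ elements, and at least $2^{j-1}$ outside type A.
- $\dim V_{m\omega_j}\ge\binom{r+m}m$, since this is the Hilbert function of a projective variety of dimension at least $r$.

A small module therefore has bounded labels, supported within bounded distance of the node of the defining module or its dual. It lies in a tensor product of boundedly many of these two modules. This proves the bound on the length.

Next, choose a lattice in $U_{\mathbb C}$ as in (F1) for the whole group $K(U)$. Its circle factors act with weights $0,\pm1$. Add the Casimirs of the simple factors and the squared charges of the circles. On $U_{\mathbb C}^{\otimes k}$, this operator has common denominator $\lesssim1$ and at most $\ell$ eigenvalues. These are rational and $\lesssim1$, and the kernel consists of the invariants. By Lagrange interpolation, the projection $\Pi_k$ onto the $K(U)$-invariant symmetric tensors has denominator $\lesssim1$.

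Define an endomorphism $N$ of $\operatorname{End}(U_{\mathbb C})$ by
$$\operatorname{tr}(N(A)B)=\tfrac12\sum_{k\le12}\operatorname{tr}\big(\Pi_k\{A^{(k)},B^{(k)}\}\big).$$
The trace pairing is unimodular on the endomorphisms of a lattice. Hence $qN$ is an integer matrix for some positive integer $q\lesssim1$. It is equivariant, so its minimal polynomial has degree at most $\ell$. The nonzero roots of that polynomial are $\lesssim1$, and their product is a nonzero integer. Every nonzero eigenvalue of $N$ thus has modulus $\gtrsim1$.

Transposition shows that $N$ preserves $\mathfrak{so}(U)$. There it represents the form $\sum_k\|A^{(k)}\Pi_k\|^2$. By Proposition 1, its kernel is $\mathfrak s\oplus\mathfrak z(\mathfrak s)$. ∎

**Lemma 2 (Large modules).** *Let $U$ be a multiple of a large module, with $\dim U\le d$. Let $\mathcal Q$ be the span of the $S_{ab}$ on $U$, and let $q(x)$ be the orthogonal projection of $xx^T$ onto $\mathcal Q$. For $A\in\mathfrak{so}(U)$:*

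1. *The part of $\operatorname{ad}A$ that maps $\mathcal Q$ to $\mathcal Q^\perp$ has norm $\lesssim\|A\cdot|q|^2\|$.*
2. *The map $q$ sends some ball of radius $\lesssim1$ about $0$ onto a set containing a ball of radius $\gtrsim1$ in $\mathcal Q$.*
3. *$\operatorname{dist}(A,\mathfrak z(\mathfrak s))^2\lesssim\sum_{a,b}\|[A,S_{ab}]\|^2$.*
4. *$\mathfrak s$ acts nondegenerately on $\mathcal Q$.*

*Proof:* Let $S_1,\dots,S_r$ be an orthonormal basis of $\mathcal Q$, and put $u=\dim U$. Then $r\le n^2$ and $u\ge64r^3$. The symmetric matrix $\sum S_i^2$ commutes with $\mathfrak s$ and with its commutant, so it equals $(r/u)I$. Thus
$$\|S_i\|_{\mathrm{op}}^2\le r/u.\tag{3}$$

*Part 1.* Let $B_i$ be the component of $[S_i,A]$ orthogonal to $\mathcal Q$. The numbers $\langle[S_i,A],S_j\rangle$ are antisymmetric in $i,j$. Hence $A\cdot|q|^2$ is the symmetrization of
$$t=\sum_i(B_i\otimes S_i+S_i\otimes B_i).$$
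Put $b=\sum\|B_i\|^2$, so that $\|t\|^2=2b$. If $t'$ denotes $t$ with its middle indices exchanged, then
$$3\|\mathrm{Sym}\,t\|^2=\|t\|^2+2\langle t,t'\rangle.$$
For each $i,j$, the last inner product contains four traces of products of $S_i,S_j,B_i,B_j$. By (3), each is at most $(r/u)\|B_i\|\|B_j\|$ in absolute value. Therefore $|\langle t,t'\rangle|\le4r^2b/u\le b/2$, and $\|\mathrm{Sym}\,t\|^2\ge b/3$.

*Part 2.* For standard Gaussian $x$, the Gram matrix $\langle S_ix,S_jx\rangle$ has mean $I$. By (3), its expected squared distance from $I$ is at most $2r^3/u\le1/32$. Some $x$ with $|x|^2\le2u$ therefore has Gram matrix at least $I/2$. At that point, $Dq$ is onto with least singular value at least 1. Since $\|D^2q\|\lesssim1$, the inverse function theorem gives the claim.

*Part 3.* Let $\lambda$ be the highest weight and $c=c_\lambda$. On a summand of $\operatorname{End}U$ with Casimir value $c_\nu$, the map $\Phi$ is the scalar $t=c-c_\nu/2$. For $X$ in that Casimir eigenspace, (1) gives
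$$\sum_{a,b}\|[X,S_{ab}]\|^2=c_\nu\,(c+t-\tfrac14)\,\|X\|^2.$$
Since $c_\nu\le2c+2|\lambda|^2$, we have
$$c+t\ \ge\ \sum_{\alpha>0}\langle\lambda,\alpha\rangle\ \ge\ \frac{\sum_{\alpha>0}\langle\lambda,\alpha\rangle^2}{\langle\lambda,\theta\rangle}=\frac{|\lambda|^2}{2\langle\lambda,\theta\rangle}>\frac14.$$
The last step is (F3), since the module with $\lambda=\theta/2$ is $\mathbb H^m$, which is small. The coefficient is thus positive whenever $c_\nu\ne0$, and it is $\gtrsim1$ by (F1).

*Part 4.* By Part 3, $\mathcal Q$ does not consist of scalars. By (F2) it has a thick summand, except possibly for $\mathfrak{so}(5)$. On a large $\mathfrak{so}(5)$-module, a highest root vector has nonzero square, so the thick module $V_{2\theta}$ occurs in $\mathcal Q$. Spin ½ does not occur in $\mathrm{Sym}^2\mathfrak s$. ∎

*Proof of Theorem 2:* Put $\epsilon=\mathcal L(A)^{1/2}$, and write $\approx$ for equality up to an error $\lesssim\epsilon$. Let $V_j$ be the isotypic components of $\mathfrak s$, with $V_1$ containing a block. The squared norms on the $V_j$ are invariants. We may therefore assume that $A$ is block diagonal, with entries $A_j$.

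Fix a nontrivial $V_j$ and consider $V_1\oplus V_j$, or $V_1$ alone if $j=1$. For each of these components whose irreducible summands are large, make two replacements. Replace the component by its space $\mathcal Q$, and replace $A_i$ by the compression of $\operatorname{ad}A_i$ to $\mathcal Q$. Call the resulting module $U$ and the resulting skew matrix $B$. Let $\pi$ be the map to $U$ that equals $q$ on replaced components and the identity on the others.

Let $p$ be a unit $K(U)$-invariant of degree at most 12. Then $p\circ\pi$ is a $K(V)$-invariant of degree at most 24 and norm $\lesssim1$. So is each $|q|^2$. Part 1 of Lemma 2 gives
$$(B\cdot p)\circ\pi\approx A\cdot(p\circ\pi)\approx0.$$
Part 2 then gives $B\cdot p\approx0$. By Part 4 and (F2), Lemma 1 applies. Thus $B\approx a_j+z$, where $a_j\in\mathfrak s$ and $z$ commutes with $\mathfrak s$.

On a component that was not replaced, this says that $A_i-a_j$ is close to the centralizer. On a replaced component, the diagonal block of $z$ vanishes, because $\mathcal Q$ is multiplicity-free of real type. Together with Part 1, this gives $[A_i-a_j,S_{ab}]\approx0$. Part 3 yields the same conclusion as before.

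Finally, $\mathfrak s$ is orthogonal to its centralizer on $V_1$, so $a_j\approx a_1$ for all $j$. Hence $A-a_1$ is within $\lesssim\epsilon$ of $\mathfrak z(\mathfrak s)$. ∎

## 4 Limits of symmetry discovery

**Degenerate actions.** For Haar-distributed $g$, the law of a pair depends only on the orbits of $G$. The groups $\mathrm{Spin}(7)$ and $SO(8)$ have the same orbits on three copies of $\mathbb R^8$. So the number four in the definition of a block cannot be lowered.

Likewise, let $Sp(1)\times Sp(1)$ act on $\mathbb H\oplus\operatorname{Im}\mathbb H$ by
$$(a,b)\mapsto(pa\bar q,\ qb\bar q)\qquad\text{or by}\qquad(a,b)\mapsto(pa,\ qb\bar q).$$
The orbits agree, but the generators differ. Thus the spin-½ part of a factor can be unobservable even when that factor has a thick summand.

**The center.** We use the following standard form of the Learning With Errors (LWE) assumption (Regev, 2009; Applebaum et al., 2009). Fix any constant $c\ge2$ and a prime $q\in[k^c,2k^c]$. Let the secret $s\in\mathbb Z^k$ and the errors $e$ have discrete Gaussian entries of width $3\sqrt k$. Then no polynomial-time algorithm distinguishes samples $(a,\langle s,a\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^k$, from uniform samples.

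**Proposition 2 (Tori are hard).** *Under LWE, no polynomial-time algorithm determines $\dim G$ with probability $0.9$ for all tori $G$. This holds even for Haar measure and $\sigma=d^{-b}$, for any fixed $b\ge0$.*

*Proof:* Divide a sample in $\mathbb Z_q^{k+1}$ by $q$ and add a uniform vector from $[0,1/q)^{k+1}$. Use the result as the phases of a diagonal matrix $g$ on $\mathbb C^{k+1}$, and generate a pair $(x,y)$.

Uniform samples give Haar measure on the full torus. LWE samples give uniform phases $\theta_1,\dots,\theta_k$. Except with negligible probability, their last phase is within $O(k^2/q)$ of $\langle s,\theta\rangle$ modulo 1. The pair is then within total variation $O(k^2/(q\sigma))$ of a pair from the $k$-dimensional torus $\theta_{k+1}=\langle s,\theta\rangle$.

Choose $c$ so large that these errors, summed over all samples read by the algorithm, tend to zero. The reported dimension distinguishes the two cases. ∎

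## 5 Conclusion and Discussions

For nondegenerate compact actions, Gaussian inputs and an inverse-polynomial gap, the semisimple generators that L-conv needs can be learned from noisy pairs in polynomial time. No penalty enforcing the commutation relations is needed.

Theorem 2 also has a meaning in field theory. An invariant potential truncated at finite order can have accidental symmetries (Grinstein et al., 2024). The theorem shows that an approximate continuous symmetry of all terms up to order 24 must nearly normalize every nondegenerate factor. Quadratic terms alone cannot do this, since on an irreducible module they only see the norm.

Our exponent is large, and the algorithm is spectral. We do not show that gradient descent on L-conv finds the same generators. That question remains open, as does the extension to non-compact groups.

## References

- Applebaum, B., Cash, D., Peikert, C., and Sahai, A. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.
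- Borel, A. Le plan projectif des octaves et les sphères comme espaces homogènes. *C. R. Acad. Sci. Paris*, 230, 1950.
- Cahill, J., Mixon, D. G., and Parshall, H. Lie PCA: Density estimation for symmetric manifolds. *Appl. Comput. Harmon. Anal.*, 2023.
- Cohen, T. and Welling, M. Learning the irreducible representations of commutative Lie groups. *ICML*, 2014.
- Dehmamy, N., Walters, R., Liu, Y., Wang, D., and Yu, R. Automatic symmetry discovery with Lie algebra convolutional network. *NeurIPS*, 2021.
- Demazure, M. Automorphismes et déformations des variétés de Borel. *Invent. Math.*, 39, 1977.
- Dynkin, E. B. Semisimple subalgebras of semisimple Lie algebras. *Mat. Sbornik*, 30, 1952.
- Ennes, H. and Tinarrage, R. LieDetect: Detection of representation orbits of compact Lie groups from point clouds. arXiv:2309.03086, 2023.
- Garibaldi, S. and Guralnick, R. M. Simple groups stabilizing polynomials. *Forum Math. Pi*, 3, 2015.
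- Grinstein, B., Lu, X., Miró, C., and Quílez, P. Accidental symmetries, Hilbert series, and friends. arXiv:2412.05359, 2024.
- Landsberg, J. M. and Manivel, L. A universal dimension formula for complex simple Lie algebras. *Adv. Math.*, 201, 2006.
- Montgomery, D. and Samelson, H. Transformation groups of spheres. *Ann. of Math.*, 44, 1943.
- Moskalev, A., Sepliarskaia, A., Sosnovik, I., and Smeulders, A. LieGG: Studying learned Lie group generators. *NeurIPS*, 2022.
- Onishchik, A. L. Inclusion relations among transitive compact transformation groups. *Trudy Moskov. Mat. Obshch.*, 11, 1962.
- Rao, R. and Ruderman, D. Learning Lie groups for invariant visual perception. *NeurIPS*, 1999.
- Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56, 2009.
- Schwarz, G. W. Linear maps preserving invariants. *Proc. Amer. Math. Soc.*, 136, 2008.
- Soleymani, A., Tahmasebi, B., Jaillet, P., and Jegelka, S. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
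- Solomon, S. Irreducible linear group-subgroup pairs with the same invariants. *J. Lie Theory*, 15, 2005.
- Wedin, P.-Å. Perturbation bounds in connection with singular value decomposition. *BIT*, 12, 1972.
- Zeier, R. and Zimborás, Z. On squares of representations of compact Lie algebras. *J. Math. Phys.*, 56, 2015.

# Supplementary Information

## A Proof of exact conservation

### A.1 Classical results

**(C1) Spheres** (Montgomery and Samelson, 1943; Borel, 1950). The compact connected linear groups transitive on a sphere are $SO(m)$, $U(m)$, $SU(m)$, $Sp(m)$, $Sp(m)U(1)$ and $Sp(m)Sp(1)$ in their defining modules, together with $G_2$, $\mathrm{Spin}(7)$ and $\mathrm{Spin}(9)$ on $\mathbb R^7$, $\mathbb R^8$ and $\mathbb R^{16}$.

**(C2) Flag manifolds** (Onishchik, 1962; Demazure, 1977). Let $O$ be the adjoint orbit of a nonzero dominant weight $\lambda$ in a compact simple algebra $\mathfrak s$. Its connected group of holomorphic automorphisms is simple. If a proper subalgebra $\mathfrak a$ is transitive on $O$, then up to automorphism $(\mathfrak s,\mathfrak a,\lambda)$ is one of
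$$(\mathfrak{su}(2m),\mathfrak{sp}(m),k\omega_1),\qquad(\mathfrak{so}(7),\mathfrak g_2,k\omega_1),\qquad(\mathfrak{so}(2m),\mathfrak{so}(2m-1),k\omega_m).$$

**(C3) Moment maps.** Consider a unitary module of a compact connected group whose highest weights all have length $l$. For a unit vector $v$, define $\mathsf m(v)$ by $\langle\mathsf m(v),A\rangle=-i\langle Av,v\rangle$. Then $|\mathsf m(v)|\le l$, with equality exactly on the orbits of highest weight vectors. To see this, conjugate $\mathsf m(v)$ into the dominant chamber, where it is an average of weights.

**(C4) Polynomials in quadratic forms.** For an $\mathfrak s$-module $W$, let $P_k(W)$ be the polynomials of degree at most $k$ in the forms $\langle ux,x\rangle$. Here $u$ ranges over the unital associative algebra generated by $\mathfrak s$. These polynomials are invariant under the centralizer.

If $W$ is irreducible, $P_k(W)$ contains every even polynomial of degree at most $2k$ that is invariant under the centralizer. This is the first fundamental theorem of invariant theory. On four copies of an irreducible module, $P_k$ consists of the polynomials of degree at most $k$ in the Hermitian matrix $X=\sum_jx_jx_j^*$.

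Restriction to a submodule is onto on $P_k$ and has an equivariant section. We use this to *lift* invariants.

### A.2 Reading the highest weight from a vector

Let a compact semisimple algebra $\mathfrak k$, with root system $R$, act faithfully and irreducibly on $W$. Let $\lambda$ be the highest weight of a constituent $V_\lambda\subset W_{\mathbb C}$. We view weights as elements of the Cartan subalgebra. Define $Q_x\in\mathrm{Sym}^2\mathfrak k$ by
$$\langle Q_xA,B\rangle=\langle Ax,Bx\rangle.$$

Call $W$ *special* if $2\lambda\in R$, or if $W$ has real type and $2\lambda\in R+R$. Otherwise call it *regular*. For simple $\mathfrak k$, the special modules are:

- the adjoint module;
- the *Jordan modules*, namely $\mathbb R^{26}$ for $\mathfrak f_4$ and the traceless quaternionic Hermitian matrices for $\mathfrak{sp}(m)$, $m\ge3$;
- the thin modules other than $\mathbb C^m$.

Indeed, $2\lambda\in R$ gives $\mathbb H^m$, and $\lambda\in R$ gives a dominant root. If $2\lambda=\alpha+\beta$ with $\alpha\ne\beta$, integrality forces $\alpha\perp\beta$. Type E has no weight of the resulting length, and in $F_4$ and $G_2$ every weight that short is a root. In the classical coordinates, the remaining solutions are the vector modules and the spinors in rank at most four.

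**Lemma 3.** *If $W$ is regular or adjoint, there is an equivariant map $F:W\to\mathrm{Sym}^2\mathfrak k$ with positive semidefinite values and entries in $P_3(W)$, such that $F(x_0)=\lambda\lambda^T$ for some unit $x_0$.*

*Proof:* For the adjoint module, take $F(x)=|\lambda|^2xx^T$. Otherwise let $v=(x_0-iy_0)/\sqrt2$ be a unit highest weight vector. For $H$ in the Cartan subalgebra, $Hx_0=\langle\lambda,H\rangle y_0$.

The complex bilinear form $(A,B)\mapsto(Av,Bv)$ vanishes. In real type this is because it has weight $2\lambda\notin R\cup(R+R)$. In the other types, $V_\lambda$ has no invariant symmetric form. Thus $Q_{x_0}$ is the real part of the Hermitian form $\langle Av,Bv\rangle$. It equals $\lambda\lambda^T$ on the Cartan subalgebra, and $\frac12\langle\lambda,\alpha\rangle$ on the root plane of each $\alpha>0$.

On $\operatorname{Hom}(\mathfrak k,W)$ define
$$C_x(A)=(Q_xA)x,\qquad\varphi_0(A)=\langle\lambda,A\rangle y_0,\qquad(\Omega\varphi)(A)=\sum_aL_a\,\varphi([L_a,A]).$$
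Then $(\Omega\varphi_0)(A)=[A,\lambda]y_0$, which vanishes on the Cartan subalgebra. On the root plane of $\alpha$ we have $[A,\lambda]v=i\langle\lambda,\alpha\rangle Av$, so $(\Omega\varphi_0)(A)=-\langle\lambda,\alpha\rangle Ax_0$. Therefore
$$C_{x_0}=(|\lambda|^2-\tfrac12\Omega)\varphi_0.$$

Now $2\Omega=\mathrm{Cas}-c_\lambda-1$. Hence the eigenvalues of $\Omega$ are at most $\max_\theta\langle\lambda,\theta\rangle$, taken over the highest roots. By (F3), $|\lambda|^2-\frac12\Omega$ is invertible, and its inverse is a polynomial in $\Omega$. Put
$$T(x)=(|\lambda|^2-\tfrac12\Omega)^{-1}C_x,\qquad F(x)=T(x)^TT(x).$$
Then $T(x_0)=\varphi_0$. Each entry of $F$ is a sum of products of two entries of $Q_x$ and one form $\langle ux,x\rangle$. ∎

**Lemma 4 (Spheres).** *Let $K\subset SO(W)$ be compact and connected, with $\dim W\ge2$. If its even invariants of degree at most 12 are constant on the unit sphere, then $K$ is transitive on that sphere.*

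*Proof:* Quadratic invariants show that $W$ is irreducible. If $W$ has an invariant complex structure, the quartic $|\mathsf m(x)|^2$ is constant on the sphere. By (C3), every unit vector is conjugate to a highest weight vector. The maximal torus rotates its phase, so $K$ is transitive.

Now let $W$ have real type, so that $\mathfrak k$ is semisimple. If $W$ is regular, then for every unit $x$,
$$\operatorname{tr}F(x)=|\lambda|^2,\qquad\operatorname{tr}(F(x)Q_x)=|\lambda|^4.$$
Since $F(x)\succeq0$, some $A$ with $|A|=|\lambda|$ satisfies $|Ax|\ge|\lambda|^2$. Conjugate $A$ into the dominant chamber. Equality in Cauchy–Schwarz forces $A=\lambda$ and $x\in\operatorname{span}(x_0,y_0)$. Hence $x\in Kx_0$.

If $W$ is special and $\mathfrak k$ is not simple, then $\mathfrak k=\mathfrak{sp}(p)\oplus\mathfrak{sp}(q)$ acts on quaternionic matrices. The invariant $\operatorname{tr}(xx^*)^2$ is constant only if $\min(p,q)=1$, and that action is transitive.

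Adjoint modules of rank at least two and Jordan modules have a homogeneous invariant of degree 3, 4, 6 or 8 that is nonconstant on the sphere. After squaring the cubic ones, this excludes them. All remaining special modules are transitive. ∎

### A.3 Linking two summands

**Lemma 5.** *Let $\mathfrak s$ be simple, $W_1$ a block, and $W_2$ a nontrivial irreducible module other than spin ½. There is an invariant $f(x,y)\in P_a(W_1)\otimes P_b(W_2)$, with $a+b\le6$, that is not invariant when $\mathfrak s$ acts on one variable alone.*

*Proof:* For an invariant $f$, invariance in $x$ alone and in $y$ alone are equivalent.

When $\mathfrak s=\mathfrak{so}(m)$, let $\omega(x)\in\Lambda^4\mathbb R^m$ be the image of $Q_x\in\mathrm{Sym}^2\Lambda^2\mathbb R^m$ under the wedge product. On spinors, its coordinates are proportional to $\langle\gamma_i\gamma_j\gamma_k\gamma_lx,x\rangle$, so it is not identically zero. We use the following observation twice.

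> $(*)$ Let $m\ge5$ and let $W_2$ be a spinor module. Suppose that an equivariant matrix $X(x)\in\mathrm{Sym}^2\mathbb R^m$ has entries in $P_1(W_1)$ and takes a rank-four projection as a value. Then $f=\langle(\Lambda^4X)\omega(y),\omega(y)\rangle$ works.

Indeed, at such a projection $f$ is the squared value of $\omega(y)$ on a 4-plane. That value has mean zero on the connected oriented Grassmannian. Its square is therefore nonconstant when $\omega(y)\ne0$.

First assume that $W_1$ and $W_2$ are irreducible, neither is spin ½, and at least one is thick. We may exchange their roles. By lifting, this also covers a thin block paired with a thick module.

*Lemma 3 applies to both.* Take $f=\operatorname{tr}(F_1(x)F_2(y))$. It takes the values $\langle\mathrm{Ad}_s\lambda_1,\lambda_2\rangle^2$, which vary with $s$.

*Lemma 3 applies to neither.* One module is a Jordan module $J$, and the other is $J$ or $\mathbb H^m$. The traceless parts of $x^2$ and of $y^2$ or $yy^*$ are nonzero equivariant maps to $J$. Take their inner product.

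*Lemma 3 applies to $W_1$ only.* The invariant $\operatorname{tr}(F(x)Q_y)$ equals $|\lambda y|^2$ at $x_0$. It works unless $\lambda^2$ is scalar on $W_2$. In particular, it works whenever $W_2$ has a zero weight. Three cases remain.

(i) $W_2=\mathbb H^m$ with $m\ge2$. Take $f=\sum_{a,b}F(x)_{ab}\langle y^*L_ay,y^*L_by\rangle$. Write $\lambda=\operatorname{diag}(ia_1,ia_2,\dots)$ with $a_1\ge a_2\ge0$. At $x_0$, the vectors $y=e_1$ and $y=(e_1+e_2j)/\sqrt2$ give the different values $a_1^2$ and $(a_1-a_2)^2/4$.

(ii) $W_2$ is the spinor module of $\mathfrak{so}(7)$ or $\mathfrak{so}(9)$. If $\lambda^2$ is scalar, then $W_1$ consists of harmonic polynomials of some degree $k\ge2$. Put $X_{ij}=\langle\partial_ix,\partial_jx\rangle$. At $x=\operatorname{Re}(t_1+it_2)^k+\operatorname{Re}(t_3+it_4)^k$, this is a positive multiple of a rank-four projection. Apply $(*)$.

(iii) $W_2=\mathbb R^{2m}$ for $\mathfrak{so}(2m)$, $m\ge3$. If $\lambda^2$ is scalar, then up to automorphism $\lambda=\frac k2(1,\dots,1)$. Since $W_1$ is thick, either $k\ge2$, or $k=1$ and $m\ge5$. Put $r=2$ in the first case and $r=4$ in the second. Split $\mathbb R^{2m}=E_1\oplus E_2$ with $\dim E_1=2r$, and let $\kappa_1,\kappa_2$ be the standard Kähler forms.

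Let $\lambda'$ be $\lambda$ with its first $r$ signs reversed. Choose unit vectors $v,v'\in V_\lambda$ of weights $\lambda,\lambda'$, and put $x=\operatorname{Re}(v+v')$. We expand $\omega(x)$ by weights.

The term pairing $v$ with $\bar v$ is $U(m)$-invariant, so it equals $c(\kappa_1+\kappa_2)^2$. Here $c\ne0$. Indeed, the $1234$-coordinate is proportional to the difference of the two Casimirs of $\mathfrak{so}(4)$ on $v$, whose spins are $k/2$ and $0$. The term pairing $v'$ with $\bar v'$ is $c(\kappa_2-\kappa_1)^2$. The weight-zero part of $\omega(x)$ is thus $2c(\kappa_1^2+\kappa_2^2)\ne0$.

The other terms have weights $\pm(\lambda-\lambda')$ and, in real type only, $\pm2\lambda$, $\pm2\lambda'$ and $\pm(\lambda+\lambda')$. A weight of $\Lambda^4$ has at most four nonzero entries, all $\pm1$. So these terms vanish for $k\ge2$. For $k=1$, the weights $\pm(\lambda-\lambda')$ give forms on $E_1$. Real type then requires $4\mid m$, and the only further terms are forms on $E_2$, when $m=8$.

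In every case, $\omega=\omega(x)$ is a nonzero element of $\Lambda^4E_1\oplus\Lambda^4E_2$. Define a symmetric matrix $J_y$ by $\langle J_yw,w\rangle=|\omega(y,w,\cdot,\cdot)|^2$, and take $f=\operatorname{tr}J_y^2\in P_4\otimes P_2$. For $y_i\in E_i$ we have $J_{y_1+y_2}=J_{y_1}\oplus J_{y_2}$. Thus $f(x,\cdot)$ is a nonzero quartic without mixed terms, so it is not a multiple of $|y|^4$.

It remains to treat $W_1=U^{\oplus4}$ with both $U$ and $W_2$ thin. If $U\cong W_2$, take $f=\langle Xy,y\rangle$. Otherwise $\mathfrak s=\mathfrak{so}(m)$ with $5\le m\le9$. Up to automorphism, one module is the vector module and the other is a spinor module. If $U$ is the vector module, apply $(*)$. Triality reduces $m=8$ to this case.

If $U$ is a spinor module, take $f=|\iota_y\omega(x)|^2$. It suffices to find $x$ for which $\omega(x)$ is nonzero and has a kernel. For $m=5,6,7$, let $x_1,\dots,x_4$ be a real orthonormal basis of the $+1$ eigenspace of $\gamma_1\gamma_2\gamma_3\gamma_4$. Then $\omega(x)$ is proportional to $e_1\wedge e_2\wedge e_3\wedge e_4$. For $m=9$, take a single spinor. Its stabilizer $\mathrm{Spin}(7)$ splits $\mathbb R^9$ as $\mathbb R\oplus\mathbb R^8$, and its only invariant 4-forms are the multiples of the Cayley form on $\mathbb R^8$. ∎

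### A.4 Detecting proper subalgebras

**Lemma 6.** *Let $W$ be a block of a simple algebra $\mathfrak s$, and let $\mathfrak a\subset\mathfrak s$ be the algebra of a closed connected subgroup. If every $\mathfrak a$-invariant in $P_6(W)$ is $\mathfrak s$-invariant, then $\mathfrak a=\mathfrak s$.*

*Proof:* Let $P$ project orthogonally onto $\mathfrak a$. By lifting, the hypothesis also holds for an irreducible summand $U$ of $W$.

*$U$ is adjoint.* The form $|Px|^2$ is invariant, so $\mathfrak a$ is an ideal. The hypothesis excludes $\mathfrak a=0$.

*$U=\mathbb H^m$, $m\ge2$.* By (C4) and Lemma 4, $\mathfrak a\oplus\mathfrak{sp}(1)$ is transitive on the sphere. By (C1), $\mathfrak a=\mathfrak{sp}(m)$.

*$U$ is a Jordan module.* For $\mathfrak{sp}(m)$, restrict to the orbit $x=yy^*-I/m$ with $|y|=1$. There $yy^*$ is an affine function of $x^2$. The hypothesis therefore passes to $\mathbb H^m$, and the previous case applies. For $\mathfrak f_4$, every maximal subalgebra is reducible on $\mathbb R^{26}$: the splittings are $1+9+16$, $12+14$, $8+18$, $5+21$ and $9+17$ (Dynkin, 1952). A proper $\mathfrak a$ would thus have an extra quadratic invariant.

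*$U$ is thin of real type.* Here $W=U^{\oplus4}$. View $P$ as an element of $\mathrm{Sym}^2\Lambda^2U$, and let $\psi$ be its 4-form part. The $\mathfrak a$-invariant $\operatorname{tr}(P\Lambda^2X)$ is $\mathfrak s$-invariant. Hence, for each group element $s$, the form $sPs^{-1}-P$ vanishes on decomposable bivectors, and so it is a 4-form. Also, $\langle(\Lambda^4X)\psi,\psi\rangle=\psi(x_1,\dots,x_4)^2$ is invariant. By connectedness, $s\psi=\psi$. Thus $P$ is invariant and $\mathfrak a$ is an ideal. Again it is nonzero.

*$U$ is regular.* The invariant $\operatorname{tr}(PF(x))$ shows that $|P\xi|$ is constant on the adjoint orbit $O$ of $\lambda$. Identify $O$ with the orbit of the highest weight line in $\mathbb P(V_\lambda)$. Then $P\xi$ is the moment map of $\mathfrak a$.

By the hypothesis on $P_1$, no proper nonzero subspace of $U$ is stable under both $\mathfrak a$ and the commutant of $\mathfrak s$. So $V_\lambda$ restricts to $\mathfrak a$ as $E$ or $E\oplus E^*$, with $E$ irreducible. A Borel subalgebra of $\mathfrak a_{\mathbb C}$ fixes a point of $O$. By (C3) and the constancy of $|P\xi|$, every point of $O$ is conjugate to a highest weight line of $\mathfrak a$.

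These lines form one orbit, two disjoint orbits, or, if $V_\lambda\cong E\oplus E$, a product $Y\times\mathbb P^1$ with $Y$ an orbit. Now $O$ is a connected, closed, $\mathfrak a$-stable subvariety. It is therefore a single orbit or the whole product. The product contradicts the simplicity in (C2) unless $Y$ is a point, which would mean spin ½. Thus $\mathfrak a$ is transitive on $O$, and it remains to exclude the three triples in (C2).

In the last two triples, $\mathfrak a$ is the stabilizer of a vector $y$ in a thin module, $\mathbb R^8$ or $\mathbb R^{2m}$. Lemma 5 gives an $\mathfrak a$-invariant $f(\cdot,y)$ that is not $\mathfrak s$-invariant.

In the first triple, $U=\mathrm{Sym}^k\mathbb C^{2m}$. The moment map of $\mathfrak s$ has entries in $P_1(W)$. At a suitable $x$ it determines a rank-two projection by an affine formula. For $k\ge2$ take $x=e_1^k+e_2^k$. For $k=1$, the block has four copies, and we take $x=(e_1,e_2,0,0)$. The squared norm of the symplectic form on the range of this projection is quadratic in the projection. It is $\mathfrak{sp}(m)$-invariant and varies with the plane, a contradiction. ∎

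### A.5 Proof of Proposition 1

Put $K=K(V)$, with Lie algebra $\mathfrak k$. Let $H\subset SO(V)$ be the identity component of the stabilizer of its invariants of degree at most 12. Then $K\subset H$. We must show that $\mathfrak s$ is an ideal of $\mathfrak h$. By the quadratic invariants, $H$ commutes with every symmetric matrix that commutes with $K$. In particular, it preserves the isotypic components of $\mathfrak s$. Each nontrivial one is irreducible under $K$.

For a simple ideal $\mathfrak t$ of $\mathfrak h$, write $L_a^{\mathfrak t}$ for the component of $L_a$ in $\mathfrak t$. Suppose that $\mathfrak s$ has nonzero components in two ideals $\mathfrak t\ne\mathfrak t'$. The symmetric matrix $\sum_aL_a^{\mathfrak t}L_a^{\mathfrak t'}$ commutes with $K$, hence with $H$. Averaging over the group of $\mathfrak t$ shows that it is zero. On an irreducible complex $\mathfrak h$-module moved by both ideals, it would be a sum of tensor products of linearly independent matrices, and so nonzero. Therefore $\mathfrak s$ acts on each nontrivial isotypic component through exactly one simple ideal of $\mathfrak h$.

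Let $V_1$ be a component containing a block, and let $\mathfrak t$ be its ideal. Since $V_1$ is $H$-irreducible, it is a multiple of one irreducible $\mathfrak t$-module $U$. Let $\mathfrak a$ be the projection of $\mathfrak k$ to $\mathfrak t$. The image of $\mathfrak s$ is a simple ideal of $\mathfrak a$.

Form $P_6(V)$ with respect to $\mathfrak t$. The other ideals of $\mathfrak h$ act trivially on it. Its $\mathfrak a$-invariants are thus $K$-invariant, and hence $\mathfrak t$-invariant. By lifting, the same holds on every $\mathfrak t$-submodule of $V$.

We claim that $V_1$ contains a block of $\mathfrak t$. This is clear if $U$ is thick. If $U$ is thin, Lemma 4 shows that $\mathfrak a$, together with the centralizer of $\mathfrak t$ on $U$, is transitive on the sphere. By (C1), the image of $\mathfrak s$ either acts with spin ½ or acts on $U$ as a thin irreducible module. The first option is excluded. Since $V_1$ contains a block of $\mathfrak s$, the second gives $V_1\supset U^{\oplus4}$. This proves the claim.

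Lemma 6 now gives $\mathfrak a=\mathfrak t$. So $\mathfrak s$ projects isomorphically onto $\mathfrak t$.

Suppose that $\mathfrak s$ also has a component in another ideal $\mathfrak t'$. Then $\mathfrak t'$ acts on some nontrivial isotypic component $V_2$, on which $\mathfrak t$ acts trivially. Lemma 5 and lifting give a $K$-invariant of degree at most 12 on $V_1\oplus V_2$ that changes when $\mathfrak s$ acts on $V_1$ alone. It is not $\mathfrak t$-invariant, which contradicts the definition of $H$.

Hence $\mathfrak s=\mathfrak t$, and $\mathfrak h\subset\mathfrak s\oplus\mathfrak z(\mathfrak s)$. ∎
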